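# The limits of fixing and removing arrows by low order independences in random belief networks

Claude

*Autonomous unpublished manuscript*

## Abstract

De Campos and Huete learn a belief network with a known ordering by first using the independences of order zero and one to fix and remove arrows, and then testing the remaining arrows one at a time. We determine how far the first phase can be improved when tests are exact and the network is a random dag with $n$ nodes and mean degree $\gamma\ln n$, for fixed $\gamma$. For almost every arrow, the order of the tests needed to fix it with certainty is either 1 or asymptotic to an explicit multiple of $\ln n$. Consequently, order one fixes an explicit limiting fraction of the arrows (1 for $\gamma\le 1/2$, one half for $\gamma=1$), and no order $o(\ln n)$ gives a larger fraction. The removal rule, in contrast, can be improved. For $\gamma>1/2$ the published algorithm performs $\Theta(n^2)$ tests of higher order. For $1/2<\gamma<1$ a complete removal rule lowers this to at most $n^{2\gamma+o(1)}$, while tests of order $o(\ln n)$ must leave $n^{2\gamma-o(1)}$ arrows undecided.

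## 1. Introduction

The structure of a belief network can be learned from conditional independence tests, but these become expensive and unreliable as the conditioning set grows. De Campos and Huete [2] therefore proposed to extract as much as possible from the tests of order zero and one, the *0–1 independences*. Given an ordering of the variables, their algorithm builds a prior graph from the pairs that no such test separates. One rule then removes further arrows, and another fixes arrows as certainly present. Only the arrows still undecided receive a test of higher order.

This design rests on the expectation that the 0–1 independences say a great deal about sparse networks. That leaves three questions. How much do they say? Would it help to go on to order two, or three, or a slowly growing order? And do the two rules use all the available information?

We answer these questions for random dags of mean degree $\gamma\ln n$, with a known ordering and exact tests. The lower bounds apply to every procedure that never fixes or removes an arrow wrongly.

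- Theorem 1, the main result, gives the order needed to fix an arrow as a function of the positions of its ends. Almost every arrow needs either order 1 or order $\Theta(\ln n)$. Corollary 1 deduces the whole trade-off between the order and the fraction of arrows fixed.
- Theorem 2 counts the false arrows that cannot be removed. For $1/2<\gamma<1$ there are $n^{2\gamma+o(1)}$, at order one and at every larger order $o(\ln n)$.
- Theorem 3 shows that the published removal rule falls well short of this limit. For $\gamma>1/2$ the algorithm of [2] needs a test of higher order for an explicit positive fraction of all pairs.

Sections 1.1 and 1.2 give the notation and discuss earlier work. Section 2 states the results, Section 3 evaluates them for several densities, and Section 4 concludes. All the proofs are in Appendix A.

### 1.1. Preliminaries

The nodes are $1,\dots,n$. In every dag considered, arrows point from smaller to larger nodes. We write $\mathrm{Pred}(x)=\{1,\dots,x-1\}$, and $\mathrm{Pa}$, $\mathrm{An}$, $\mathrm{De}$ for parents, ancestors and descendants. A node is its own ancestor and descendant. The subgraph induced by the nodes outside $F$ is $G-F$.

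The statement $\langle u,v\mid Z\rangle_G$ says that $Z$ d-separates $u$ and $v$ in $G$. Its *order* is $|Z|$. As in [2], the model is dag-isomorphic and the tests are exact, so a test returns the truth value of one such statement in the true dag $G$. An arrow $y\to x$, with $y<x$, is *true* if it belongs to $G$ and *false* otherwise.

**Definition 1.1.** Two dags are *$k$-equivalent* if they agree on all statements of order at most $k$. An arrow is *$k$-possible* if it belongs to some dag $k$-equivalent to $G$, and *$k$-necessary* if it belongs to all of them.

Every dag is a perfect map of some discrete distribution [8]. Hence a procedure that uses tests of order at most $k$, and is never wrong, can fix only $k$-necessary arrows and cannot remove $k$-possible ones. This holds however many tests it performs.

**Definition 1.2.** For a true arrow, $\mathrm{ord}(y\to x)$ is the least $k$ for which it is $k$-necessary. For any pair $y<x$, $\mathrm{sep}(y,x)$ is the minimum size of a set that d-separates $y$ and $x$ in $G\setminus\{y\to x\}$.

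### 1.2. Learning from independences of low order

The prior graph of [2] and its analogues of higher order have been used for genetic networks [3,15]. Textor, Idelberger and Liśkiewicz [13] described the dags consistent with given marginal independences.

The closest work is that of Wienöbst and Liśkiewicz [14]. They compute the union of all dags consistent with the independences of order at most $k$, without a given ordering, and measure its size on random dags by simulation. Kocaoglu [6] characterized $k$-equivalence graphically. These papers describe what low order tests determine in a given instance. Our concern is how much that amounts to in a large network.

For random dags, Feigenbaum et al. [4] bound the size of d-separating sets from below by counting common parents. With arrow probability $p$ their bound is of order $p^2n$, which tends to zero at our densities. Sondhi and Shojaie [12] show that small conditioning sets suffice for linear models on sparse random graphs when long trails contribute little correlation. They use the magnitudes of partial correlations, whereas we use only the truth values of independence statements. The number of tests needed is studied in [5].

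The growth of ancestor sets in random dags, and the transition in reachability at mean degree $\ln n$, are known from Simon, Crippa and Collenberg [11] and Pittel and Tungol [9]. Our Lemmas 2 and 3(i) are versions of these facts, proved in the form we need.

## 2. What tests of bounded order can decide

### 2.1. The random network

Fix $\gamma>0$ and put
$$L=\ln n,\qquad d=\gamma L,\qquad p=d/n .$$
In the random dag $G$, each arrow $y\to x$ with $y<x$ is present independently with probability $p$. The *height* of a node $v$ is
$$h(v)=\gamma v/n ,$$
so $v$ has about $h(v)L$ parents. We write *whp* for "with probability tending to 1 as $n\to\infty$". Propositions 1 and 2 hold for every dag. The theorems and the corollary concern this random dag.

### 2.2. Complete rules for removing and fixing

*Which arrows are decided by the independences of order at most $k$?*

Fix a node $x$. For $Z\subseteq\mathrm{Pred}(x)$ and $w\in\mathrm{Pred}(x)\setminus Z$, define the *pool*
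$$R(w,Z)=\{u\in\mathrm{Pred}(x)\setminus Z:\ u=w\ \text{ or }\ \neg\langle w,u\mid Z\rangle_G\}.$$
Its order is $|Z|$. It is *negative* if $\langle w,x\mid Z\rangle_G$ and *positive* otherwise.

**Proposition 1.** *Consider the pools of $x$ of order at most $k$.*

*(a) A pool is positive if and only if it contains a parent of $x$.*

*(b) Replacing $\mathrm{Pa}(x)$ by $P\subseteq\mathrm{Pred}(x)$ gives a $k$-equivalent dag if and only if $P$ meets every positive pool and no negative pool.*

*(c) The arrow $y\to x$ is $k$-possible if and only if $y$ lies in no negative pool.*

*(d) It is $k$-necessary if and only if some positive pool has $y$ as its only member $u$ for which $u\to x$ is $k$-possible.*

Part (c) is the ordered form of the criterion of [14]. For $k=1$, part (d) is the fixing rule of [2, Proposition 3], applied to the graph of all 1-possible arrows. The two rules correspond to the COMP and DD decoders of group testing [1], from which we borrow the word "pool".

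### 2.3. Fixing arrows

*What order is needed to be certain that a true arrow is present?*

Suppose that $y$ and $x$ are both children of two roots $s$ and $t$. The 0–1 independences are then the same with or without $y\to x$, and we must condition on $\{s,t\}$. In a larger graph one might hope to avoid such a test by combining statements about other pairs. For fixing an arrow, this is never possible.

**Proposition 2.** *(a) Every true arrow satisfies $\mathrm{ord}(y\to x)\ge\mathrm{sep}(y,x)$. If $y$ has a parent, then also $\mathrm{ord}(y\to x)\ge1$.*

*(b) If $y\to x$ is false, $y\in\mathrm{An}(x)$ and $\mathrm{sep}(y,x)>k$, then $y\to x$ is $k$-possible.*

In the random network the bound in (a) is asymptotically attained, and its value can be computed. For $0<a<b$ with $b-a\ne1$, let
$$
\kappa(a,b)=\begin{cases}
0 & \text{if } a+b\le1,\\
a+b-1 & \text{if } b<1<a+b,\\
a & \text{if } 1\le b<a+1,\\
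b & \text{if } b>a+1 .
\end{cases}
$$

**Theorem 1.** *Fix $0<a<b\le\gamma$ with $b-a\neq1$, and let $y=y_n$ and $x=x_n$ satisfy $h(y)\to a$ and $h(x)\to b$. Conditionally on $y\to x\in G$,*
$$\frac{\mathrm{ord}(y\to x)}{\ln n}\to\kappa(a,b)\qquad\text{and}\qquad\frac{\mathrm{sep}(y,x)}{\ln n}\to\kappa(a,b)$$
*in probability. If $a+b<1$, then whp $\mathrm{ord}(y\to x)=1$ and $\mathrm{sep}(y,x)=0$. The assertions about $\mathrm{sep}$ also hold without the conditioning.*

Informally, when $a+b<1$ the two ends have no common ancestor once the arrow is deleted. In the second region we must condition on the parents of $y$ above height $1-b$, and in the third on all the parents of $y$. When $b-a$ passes 1, the node $y$ becomes an ancestor of $x$ through other paths, and the order jumps to the in-degree of $x$.

To count the arrows fixed at a given order, define
$$\Phi(\gamma,\lambda)=\frac{2}{\gamma^2}\,\mathrm{area}\{(a,b):0<a<b<\gamma,\ \kappa(a,b)\le\lambda\}.$$
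In particular,
$$
\varphi(\gamma):=\Phi(\gamma,0)=\begin{cases}
1 & \text{if } \gamma\le 1/2,\\
1-\tfrac12(2-1/\gamma)^2 & \text{if } 1/2\le\gamma\le1,\\
1/(2\gamma^2) & \text{if } \gamma\ge1 .
\end{cases}
$$

**Corollary 1.** *Let $k=k_n\ge1$ and $k/\ln n\to\lambda\in[0,\infty)$. The fraction of true arrows that are $k$-necessary tends in probability to $\Phi(\gamma,\lambda)$. For $k=0$ it tends to 0.*

Going from order zero to order one thus raises the fraction from 0 to $\varphi(\gamma)$. It then stays at $\varphi(\gamma)$ for every order $o(\ln n)$. To fix all but a vanishing fraction of the arrows, the order needed is:

- 1, if $\gamma\le1/2$;
- asymptotically $2d-\ln n$, if $1/2<\gamma\le1$;
- asymptotically $d$, if $\gamma\ge1$.

### 2.4. Removing arrows

*How many false arrows survive every valid removal rule?*

Let $N_k$ be the number of false arrows that are $k$-possible.

**Theorem 2.** *Fix $\gamma>1/2$ and let $1\le k=o(\ln n)$. Then*
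$$\frac{\ln N_k}{\ln n}\to 2\min(\gamma,1)\quad\text{in probability.}$$

Here too, order one already gives the best exponent. For $1/2<\gamma<1$, Theorem 1 shows that a positive fraction of all pairs have no d-separating set of size $o(\ln n)$. Theorem 2 shows that the 0–1 independences nevertheless prove almost all these pairs non-adjacent. Indirect reasoning is therefore very effective for removing arrows, although by Proposition 2 it cannot beat the direct test for fixing them.

### 2.5. The algorithm of de Campos and Huete

*Does the published algorithm reach this limit?*

The algorithm [2, Fig. 6] treats the nodes in increasing order. When it reaches $x$, the graph on $\mathrm{Pred}(x)$ has been learned. The *candidates* are the predecessors of $x$ that no test of order at most one separates from $x$.

First, a candidate $u$ is removed if deleting $u\to x$ from the current graph on $\{1,\dots,x\}$ creates new 0–1 d-separations, all of them true.¹ Some other candidates are fixed. Then each remaining candidate, unless it has been fixed in the meantime, is tested with a minimum d-separating set of the current graph without its arrow.

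The weakness is that arrows are deleted one at a time. Let $r,s,t$ be roots, let $y_1$ and $y_2$ be children of all three, and let $\mathrm{Pa}(x)=\{s,t\}$. The negative pool $R(r,\emptyset)=\{r,y_1,y_2\}$ excludes both candidates $y_1$ and $y_2$. But deleting either one alone creates no new 0–1 d-separation, so both are kept. In a random network this obstruction is typical.

**Theorem 3.** *Fix $\gamma>1/2$. Whp, whatever the order in which candidates are examined, the algorithm performs*
$$\bigl(1-\varphi(\gamma)+o(1)\bigr)\,n^2/2$$
*tests of order greater than one. If $\gamma<1$ and its removal rule is replaced by Proposition 1(c) with $k=1$, then whp it performs at most $n^{2\gamma+o(1)}$ such tests.*

By Theorem 2, no first phase of order $o(\ln n)$ can leave fewer than $n^{2\gamma-o(1)}$ arrows undecided in this range.

¹ We verify this node-by-node rule in the appendix, because the more general statement [2, Proposition 2] can fail. Let the roots $s,t$ be parents of each of $u,y,x$, and add $r\to u$ and $y\to x$. In the I-map with the extra arrow $u\to y$, deleting the true arrow $y\to x$ creates only true 0–1 d-separations, among them $\langle r,x\mid\emptyset\rangle$.

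## 3. Numerical values

Table 1 evaluates the formulas of Section 2. The entries are limits as $n\to\infty$, not simulations.

**Table 1.** Limiting values for mean degree $\gamma\ln n$.

| $\gamma$ | True arrows fixable at order $1\le k=o(\ln n)$ | Pairs given a higher order test by [2] | $\ln N_k/\ln n$ | Order needed to fix almost all arrows |
|---|---|---|---|---|
| 0.6 | 94.4% | 5.6% | 1.2 | $0.2\ln n$ |
| 0.75 | 77.8% | 22.2% | 1.5 | $0.5\ln n$ |
| 1 | 50% | 50% | 2 | $\ln n$ |
| 2 | 12.5% | 87.5% | 2 | $2\ln n$ |

For $\gamma=1$ the whole trade-off is $\Phi(1,\lambda)=1-(1-\lambda)^2/2$ for $0\le\lambda\le1$. Half of the arrows can be fixed at order one, but fixing seven eighths requires order about $\frac12\ln n$.

## 4. Concluding remarks

On random networks of logarithmic mean degree, stopping the first phase at order one is asymptotically optimal among all orders $o(\ln n)$. This holds for the fraction of arrows fixed and, when $\gamma>1/2$, for the exponent of the number of false arrows left. The room for improvement lies in the removal rule.

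Our lower bounds concern conclusions drawn with certainty. A procedure that guesses, for example by choosing a sparsest $k$-equivalent dag, may recover more arrows, and we leave its trade-off open. Theorem 2 also counts undecided arrows rather than tests. It does not exclude a second phase in which one test of higher order settles many arrows.

## Appendix A

We use two standard descriptions of d-separation, for distinct nodes $u,v\notin Z$.

- **(W)** $\neg\langle u,v\mid Z\rangle$ holds if and only if $u$ and $v$ are joined by a walk, possibly with repeated nodes, whose head to head nodes lie in $Z$ and whose other nodes lie outside $Z$ [10].
- **(M)** $\langle u,v\mid Z\rangle$ holds if and only if $Z$ separates $u$ from $v$ in the moral graph of $\mathrm{An}(\{u,v\}\cup Z)$ [7]. This graph is obtained from the induced subgraph by joining nodes with a common child and dropping directions.

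### A.1. Results for arbitrary dags

Fix $Z$. A *source* is a node outside $Z$ all of whose parents lie in $Z$. For every node $v$, define
$$S(v)=\{v\}\ \text{ if $v$ is a source},\qquad S(v)=\bigcup_{u\in\mathrm{Pa}(v)\setminus Z}S(u)\ \text{ otherwise.}\tag{1}$$
Thus $S(v)$ consists of the sources with a directed path to $v$ that avoids $Z\setminus\{v\}$. It is nonempty when $v\notin Z$. The *classes* are the blocks of the finest partition of the sources in which each $S(z)$, $z\in Z$, lies within one block.

**Lemma 1.** *Distinct nodes $u,v\notin Z$ satisfy $\neg\langle u,v\mid Z\rangle$ if and only if $S(u)$ and $S(v)$ meet a common class.*

**Proof.** Cut a walk as in (W) at its head to head nodes. This gives a sequence $u=v_0,v_1,\dots,v_m=v$ with inner terms in $Z$. The piece between $v_i$ and $v_{i+1}$ consists of two directed paths, possibly trivial, that start at a node $t\notin Z$ and have no inner node in $Z$. Hence $\emptyset\ne S(t)\subseteq S(v_i)\cap S(v_{i+1})$.

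Conversely, if the consecutive sets $S(v_i)$ of such a sequence intersect, the corresponding paths concatenate to a walk as in (W). Such a sequence exists exactly when $S(u)$ and $S(v)$ meet a common class. $\square$

For $Z=\mathrm{Pa}(w)$, the node $w$ is a source and forms a class by itself. Therefore
$$R(w,\mathrm{Pa}(w))=\mathrm{De}(w)\cap\mathrm{Pred}(x).\tag{2}$$

**Proof of Proposition 1.** (a) If $x$ is not a source, the claim follows from (1) and Lemma 1. If $x$ is a source, it has no parent in the pool. It also forms a class that $S(w)$ does not meet, because $Z\cup\{w\}\subseteq\mathrm{Pred}(x)$. So the pool is negative.

(b) The two dags have the same pools, so (a) gives necessity. For sufficiency, fix any $Z$ with $|Z|\le k$ and put $Z^-=Z\cap\mathrm{Pred}(x)$. Define *early classes* in the same way as classes, but using only the sets $S(z)$ with $z\in Z^-$.

The sets $S(v)$ with $v<x$ are the same in both dags. For a source $s<x$, the pool $R(s,Z^-)$ consists of the nodes $u\in\mathrm{Pred}(x)\setminus Z$ for which $S(u)$ meets the early class of $s$. By hypothesis, then,
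$$\bigcup_{u\in\mathrm{Pa}(x)\setminus Z}S(u)\qquad\text{and}\qquad\bigcup_{u\in P\setminus Z}S(u)$$
meet the same early classes. In particular, one is empty exactly when the other is. So the two dags have the same sources and early classes, and $S(x)$ meets the same early classes in both. By (1) and induction, so does every $S(v)$.

The classes arise by merging, for each $z\in Z\setminus Z^-$, the early classes met by $S(z)$. They therefore agree too, and Lemma 1 gives the same statements in both dags.

(c), (d) All $k$-equivalent dags have the same pools with the same signs. By (a), in each of them the parents of $x$ avoid the negative pools and meet the positive ones. Let $C$ be the set of predecessors lying in no negative pool. Since $C\supseteq\mathrm{Pa}(x)$, it satisfies (b), which proves (c). The set $C\setminus\{y\}$ also satisfies (b) unless some positive pool meets $C$ only in $y$. In that case every $k$-equivalent dag contains $y\to x$. This proves (d). $\square$

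**Proof of Proposition 2.** Let $G^-=G\setminus\{y\to x\}$ and $G^+=G\cup\{y\to x\}$, and let $k<\mathrm{sep}(y,x)$. Ancestors, parents and the sets $S$ are taken in $G^-$. All pools have order at most $k$.

*Case 1: $y\in\mathrm{An}(x)$.* Suppose that $y\in R(w,Z)$, so that $S(y)$ and $S(w)$ meet a class $K$. Take a directed path from $y$ to $x$. If it avoids $Z$, then $S(y)\subseteq S(x)$, so $S(x)$ meets $K$. Otherwise $S(y)\subseteq S(z)$ for its first node $z$ in $Z$, and hence $S(y)\subseteq K$. Since $Z$ does not d-separate $y$ and $x$, again $S(x)$ meets $K$.

Thus every pool containing $y$ is positive in $G^-$. By Proposition 1(b), $G^-$ and $G^+$ are $k$-equivalent. This proves (b), and shows that the arrow is not $k$-necessary.

*Case 2: $y\notin\mathrm{An}(x)$.* We show that $\mathrm{Pa}(x)\cup\{y\}$ and $\mathrm{Pa}(x)\cup\mathrm{Pa}(y)$ meet the same pools. By Proposition 1(b), the arrow is then not $k$-necessary in $G^+$.

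The set $\mathrm{Pa}(y)$ d-separates $y$ from its non-descendant $x$, so $|\mathrm{Pa}(y)|>k$. Hence $y$ is never a source, and a pool containing $y$ contains a parent of $y$.

Conversely, let $R(w,Z)$ contain a parent of $y$. If $y\notin Z$, it contains $y$. If $y\in Z$, then $S(y)$ lies in one class $K$, and $S(w)$ meets $K$. The set $(Z\setminus\{y\})\cap\mathrm{An}(\{x,y\})$ does not d-separate $y$ and $x$. By (M), the moral graph of $\mathrm{An}(\{x,y\})$ has a path from $y$ to $x$ avoiding $Z\setminus\{y\}$. As $y$ has no child in this graph, the second node $u$ of the path is a parent of $y$. The rest of the path gives $\neg\langle u,x\mid Z\rangle$, again by (M). Since $S(u)\subseteq K$, the set $S(x)$ meets $K$. So the pool meets $\mathrm{Pa}(x)$.

Finally, if $y$ has a parent, a pool of order zero contains $y$ exactly when it contains a parent of $y$. The same replacement shows that the arrow is not 0-necessary. $\square$

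### A.2. Paths in the random network

From now on, *inspecting* a potential arrow means revealing whether it is present. Arrows not yet inspected remain independent.

The expected number of directed paths from $u$ to $v>u$ is
$$\pi(u,v)=p(1+p)^{v-u-1}\le p\,n^{h(v)-h(u)}.\tag{3}$$
We also have
$$\mathbb E|\mathrm{An}(v)|\le n^{h(v)},\qquad \mathbb E|\mathrm{An}(v)|^2\le 2n^{2h(v)}.\tag{4}$$
To see this, scan the predecessors of $v$ downwards. At each step, the number $X$ of ancestors found increases by one with probability at most $pX$. So $\mathbb EX$ is multiplied by at most $1+p$, and $\mathbb E[X(X+1)]$ by at most $1+2p$.

We repeatedly use the following binomial estimate. A given node whp has $(\eta+o(1))L$ parents in a given interval of heights of fixed length $\eta$ below it. This remains true if $o(n)$ specified nodes are excluded, and the same holds for children above it.

**Lemma 2.** *Fix $0<\alpha<1$ and $\delta>0$. Let $|F|\le n/L$, $v\notin F$ and $\alpha+\delta\le t\le h(v)$. Start with $T=\{v\}$ and scan downwards the nodes outside $F$ with heights in $(t-\alpha-\delta,t)$, adding each node that has a child in $T$. Stop when $|T|=\lceil n^\alpha\rceil$. This size is reached whp, uniformly in $F$, $v$ and $t$. Only arrows from scanned nodes into $T$ are inspected.*

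**Proof.** While $|T|=j$, each scanned node is added with probability $1-(1-p)^j=(1+o(1))jp$, uniformly for $j\le n^\alpha$. The number of nodes needed is thus a sum of independent geometric variables. Its mean is $(1+o(1))\alpha L/p=(\alpha+o(1))n/\gamma$, and its variance is $O(p^{-2})=O(n^2/L^2)$. There are $(\alpha+\delta+o(1))n/\gamma$ nodes available, so Chebyshev's inequality applies. $\square$

A *fork* between $u$ and $v$ is a trail $u\leftarrow\cdots\leftarrow t\to\cdots\to v$ with distinct nodes and $t\notin\{u,v\}$.

**Lemma 3.** *Fix $\eta>0$. The following hold whp, uniformly in the given nodes and sets.*

*(i) If $h(x)-h(c)\ge1+\eta$, then $c\in\mathrm{An}(x)$.*

*(ii) Let $|F|\le n/(2L)$ and $m\le L^2$. Let $u_1,v_1,\dots,u_m,v_m$ be distinct nodes outside $F$, all of height at least $\eta$, with $h(u_i)+h(v_i)\ge1+\eta$. Then $G-F$ contains pairwise disjoint forks joining all but $o(m)$ of the pairs $(u_i,v_i)$.*

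**Proof.** We may assume that $\eta\le1/2$. Put $\delta=\eta/8$.

(i) Lemma 2 gives at least $n^{1-2\delta}$ ancestors of $x$ above height $h(x)-1+\delta$. Applied with the ordering and the arrows reversed, it gives at least $n^{4\delta}$ descendants of $c$ below height $h(c)+5\delta$. The second range of heights lies below the first, and the arrows from the second set to the first are uninspected. None of them is present with probability at most $\exp(-pn^{1+2\delta})=o(1)$.

(ii) Treat the pairs in turn. For the current pair $(u,v)$, forbid $F$, the nodes of the other pairs, and all sets $T$ and forks built earlier. Put
$$\alpha_u=\min\{h(u)-2\delta,\ 1-\delta\},\qquad \alpha_v=\min\{h(v)-2\delta,\ 1-\delta\}.$$
Both lie in $[6\delta,1-\delta]$, a range in which the proof of Lemma 2 is uniform. Also $\alpha_u+\alpha_v\ge1+4\delta$.

Use Lemma 2 to grow $T_u$ from $u$, with exponent $\alpha_u$ and $t=h(u)$, avoiding $v$ and the forbidden nodes. Then grow $T_v$ in the same way, avoiding $T_u$ and the forbidden nodes. Both scans stay above height $\delta$.

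There are $\Theta(n)$ unforbidden nodes of height below $\delta$. If both scans succeed, each of these nodes independently has a child in both $T_u$ and $T_v$ with probability
$$(1+o(1))\,p^2n^{\alpha_u+\alpha_v}\ge n^{4\delta-1}.$$
Whp one of them does, and this gives a fork.

At most $n/(2L)+O(L^2n^{1-\delta})\le n/L$ nodes are ever avoided. Every arrow inspected for an earlier pair enters a forbidden node. So each pair fails with conditional probability $o(1)$, and Markov's inequality finishes the proof. $\square$

Part (ii) concerns only $G-F$. It may therefore be applied after any exploration in which every inspected arrow has an end in $F$.

### A.3. The order needed to fix an arrow

**Proof of Theorem 1.** The law of $G\setminus\{y\to x\}$ does not depend on whether $y\to x$ is present, and an unconditioned dag whp lacks this arrow. We therefore let $G$ be unconditioned, compute $\mathrm{sep}$ in $G$, and compute $\mathrm{ord}$ in $G^+=G\cup\{y\to x\}$. Parents and ancestors refer to $G$, while the signs of pools refer to $G^+$. Put
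$$Q=\mathrm{An}(\{x,y\}),$$
which is the set of ancestors of $x$ in $G^+$. By Proposition 2, it suffices to bound $\mathrm{sep}$ from below and $\mathrm{ord}$ from above.

*Step 1. If $a+b>1$, then $\mathrm{sep}\ge(\ell-o(1))L$ whp, where $\ell=\min(a,a+b-1)$.*

Put $\sigma=a-\ell$, so that $\sigma\ge0$ and $\sigma+b\ge1$. Fix a large integer $M$ and let $\eta=\ell/M$. Inspect the arrows entering $y$ and $x$. Whp these nodes are non-adjacent and have no common parent.

For $j=2,\dots,M-1$, pair parents of $y$ with heights in $(\sigma+j\eta,\ \sigma+(j+1)\eta)$ with parents of $x$ with heights in $(b-(j-1)\eta,\ b-(j-2)\eta)$. Whp this gives $(\ell-2\eta-o(1))L$ disjoint pairs satisfying the conditions of Lemma 3(ii), with $F=\{x,y\}$. Almost all of them yield internally disjoint forks between $y$ and $x$. A d-separating set must meet each fork. Now let $M\to\infty$.

*Step 2. If $b>a+1$, then $\mathrm{sep}\ge(b-o(1))L$ whp.*

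Fix $\eta>0$ with $2\eta<a$ and $a+1+2\eta<b$. Fix an integer $r>2b/\eta$ and let $m=\lfloor(b-2\eta)L\rfloor$. By the binomial estimate, whp we can choose in succession the following nodes, all distinct and different from $x$ and $y$:

- children $c_1,\dots,c_r$ of $y$, of height below $a+\eta$;
- parents $g_1,\dots,g_r$ of $x$, of height above $1+\eta$, and parents $q_1,\dots,q_m$ of $x$, of height at least $\eta$;
- nodes $u_1,\dots,u_m$ with heights in $(\eta,2\eta)$, each a parent of some $c_j$;
- nodes $v_1,v_1',\dots,v_m,v_m'$ with heights in $(1,1+\eta)$, where $v_i$ and $v_i'$ are parents of the same $g_j$.

Every inspected arrow has an end in $F=\{x,y,c_1,\dots,c_r,g_1,\dots,g_r\}$. Apply Lemma 3(ii) to the $2m$ pairs $(u_i,v_i)$ and $(v_i',q_i)$.

The $c_j$ were chosen using only arrows leaving $y$, which lie on no directed path from $c_j$ to $x$. Hence, by Lemma 3(i), whp all the $c_j$ are ancestors of $x$. On the intersection of these events, for all but $o(m)$ indices $i$, the moral graph of $\mathrm{An}(x)$ contains the path
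$$y,\ u_i,\ \dots,\ v_i,\ v_i',\ \dots,\ q_i,\ x,$$
where the dots stand for the two forks. These paths are internally disjoint. By (M), $\mathrm{sep}\ge(b-2\eta-o(1))L$. Now let $\eta\to0$.

*Step 3. In all cases, $\mathrm{ord}\le(b+o(1))L$ whp.*

Let $P=\mathrm{Pa}(x)\cup\{y\}$. Each predecessor $u\notin P$ lies in the negative pool $R(u,P)$. The positive pool $R(y,P\setminus\{y\})$ meets $P$ only in $y$. By Proposition 1, $\mathrm{ord}\le|P|=(b+o(1))L$.

*Step 4. If $1\le b<a+1$, then $\mathrm{ord}\le(a+o(1))L$ whp.*

Fix $\eta>0$ with $b-1+2\eta<a$. Let $J$ be the set of nodes with heights in $(b-1+\eta,\ b-1+2\eta)$, and let
$$W=\{w\in J\setminus Q:\ |\mathrm{Pa}(w)|\le aL\}.$$
By (3) and the binomial estimate, each node of $J$ lies in $W$ with probability $1-o(1)$, uniformly. So whp $|W|\ge|J|/2$. Also by (3), whp $y\notin\mathrm{An}(x)$, and then no child of $y$ lies in $Q$.

The sets $Q$ and $W$ are found by inspecting only arrows that enter $Q\cup J$. Given these arrows, with $|W|\ge|J|/2$, the expected number of children of $y$ outside $Q$ with no parent in $W$ is at most
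$$np(1-p)^{|W|}\le n^{-\eta/2+o(1)}.$$
So whp every proper descendant of $y$ descends from some $w\in W$.

By (2), the pools $R(w,\mathrm{Pa}(w))$ with $w\in W$ are negative, because $w\notin Q$. They cover all of the positive pool $R(y,\mathrm{Pa}(y))$ except $y$. By Proposition 1, $\mathrm{ord}\le\max(aL,|\mathrm{Pa}(y)|)=(a+o(1))L$.

*Step 5. The case $b<1$.*

Fix $0<\eta<1-b$ and put $\tau=1-b-\eta$. If $a+b<1$, take $\eta$ so small that $\tau>a$. Define
$$Z=\{z\in\mathrm{Pa}(y):h(z)>\tau\},\qquad A=\mathrm{An}(Z\cup\{x\}),\qquad B=\{y\}\cup\mathrm{An}(\mathrm{Pa}(y)\setminus Z).$$
Then $Q=A\cup B$. By (4), $\mathbb E|B|\le1+dn^\tau$ and $\mathbb E|Q|\le n^{b+o(1)}$. By Markov's inequality, whp
$$|B|\,|Q|\le n^{1-\eta/2}.\tag{5}$$
We claim that whp:

1. $A\cap B=\emptyset$;
2. every node outside $Q$ with a parent in $B$ has an ancestor outside $Q$ with at most one parent.

For claim 1, find $B$ and $Z$ by inspecting the arrows entering $B$. The set $Z\cup\{x\}$ is disjoint from $B$. Let $A'\subseteq Q$ be its set of ancestors in $G-B$. The arrows from $B$ to $A'$ are uninspected, and one is present with conditional probability at most $p|B||A'|$. By (5), whp none is present, and then $A=A'$.

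For claim 2, condition instead on the arrows entering $Q$ and on $G-Q$. For each $u\notin Q$, choose a root $w(u)$ of $G-Q$ that is an ancestor of $u$. Whether or not $w(u)=u$, the probability that $u$ has a parent in $B$ and $w(u)$ has at least two parents in $Q$ is at most $p^2|B||Q|$. Under (5), the sum over $u$ is at most $d^2n^{-\eta/2}=o(1)$.

Assume both claims, and consider the positive pool $R(y,Z)$. Given $Z$, we have $S(y)\subseteq B$ and $S(z)\subseteq A$ for $z\in Z$. So the classes that meet $S(y)$ are single nodes of $B$. Every member of the pool therefore descends from $B$, and so lies outside $A$. Let $u\ne y$ be a member.

- Suppose that $u\in B$, and condition on $Z\cup\{y\}$. Then $S(u)$ and $S(y)$ lie in $B$, while $S(v)\subseteq A$ for all $v\in Z\cup\mathrm{Pa}(x)$. No class meets both $A$ and $B$. So $R(u,Z\cup\{y\})$ contains no parent of $x$ in $G^+$, and is negative.
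- Suppose that $u\notin Q$. Apply claim 2 to the first node outside $B$ on a directed path from $B$ to $u$. This gives an ancestor $w\notin Q$ of $u$ with at most one parent. By (2), $u$ lies in the negative pool $R(w,\mathrm{Pa}(w))$.

By Proposition 1, $\mathrm{ord}\le|Z|+1$.

If $a+b\ge1$, then whp $|Z|=(a+b-1+\eta+o(1))L$, and we let $\eta\to0$. If $a+b<1$, then $Z=\emptyset$ for large $n$, so $\mathrm{ord}\le1$, and claim 1 gives $\mathrm{sep}=0$. Whp $y$ has a parent, so $\mathrm{ord}=1$ by Proposition 2. $\square$

**Proof of Corollary 1.** Predict that a true arrow $y\to x$ is $k$-necessary exactly when $\kappa(h(y),h(x))\le\lambda$, with any convention on the line $b-a=1$. For almost every $(a,b)$, Theorem 1 shows that the prediction for $y=\lceil an/\gamma\rceil$ and $x=\lceil bn/\gamma\rceil$ fails with conditional probability $o(1)$. Here we use that $\{\kappa=\lambda\}$ has area zero when $\lambda>0$. When $\lambda=0$, we use that $\mathrm{ord}=1$ whp on $a+b<1$.

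By bounded convergence, the expected number of wrong predictions is $o(pn^2)$. The number of true arrows in the predicted region is binomial with mean $(\Phi(\gamma,\lambda)+o(1))pn^2/2$. The total number of true arrows is binomial with mean $(1+o(1))pn^2/2$. This proves the first claim. The same argument applies to $k=0$, since $\mathrm{ord}\ge1$ whp. $\square$

### A.4. The false arrows that remain

**Proof of Theorem 2.** *Upper bound.* Since $N_k\le N_1\le n^2$, it suffices to show that whp $N_1\le n^{2\gamma+o(1)}$. Consider a false arrow $u\to x$ and put $A=\mathrm{An}(x)$.

First let $u\notin A$. Condition on the arrows entering $A$ and on $G-A$, and choose a root $w$ of $G-A$ that is an ancestor of $u$. If $w$ has at most one parent, then (2) gives a negative pool of order at most one containing $u$. So $u\to x$ is 1-possible with conditional probability at most $p^2|A|^2$. By (4), the expected number of 1-possible arrows of this kind is at most $2d^2n^{2\gamma}$.

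Now let $u\in A$. Then $u$ has a child $z\in A\setminus\{x\}$. If $u\to x$ is 1-possible, the pool $R(u,\{z\})$ is positive. Given $\{z\}$, the set $S(z)$ is a class containing $S(u)$, so $S(x)$ meets $S(z)$. Thus some node has a directed path $P_1$ to $z$ and a directed path $P_2$ to $x$ that avoids $z$.

Let $P_3$ be a directed path from $z$ to $x$. Let $t$ be the last node of $P_2$ on $P_1$, and let $v$ be its first node on $P_3$. Then $t<z<v\le x$, and there are arrow-disjoint directed paths from $t$ to $z$, from $z$ to $v$, from $t$ to $v$ and from $v$ to $x$. Set $\pi(x,x)=1$. By (3), the expected number of pairs $(z,x)$ admitting such paths is at most
$$\sum_{t<z<v\le x}\pi(t,z)\,\pi(z,v)\,\pi(t,v)\,\pi(v,x)\le(d^3+d^4)\,n^{2\gamma}.$$
Each pair accounts for at most $|\mathrm{Pa}(z)|$ nodes $u$, and whp all in-degrees are at most $L^2$. Markov's inequality gives the upper bound.

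*Lower bound.* Fix $1/2<b<\min(\gamma,1)$, and fix $\eta>0$ so small that $\alpha=2b-1-5\eta>0$. Let $h(x)\ge b$. By Lemma 2, with $t=b-\eta$ and $\delta=\eta$, whp we find a set $T\subseteq\mathrm{An}(x)$ of size $\lceil n^\alpha\rceil$, scanning only heights in $(1-b+3\eta,\ b-\eta)$.

Condition on this exploration and fix $u\in T\setminus\{x\}$. The arrows into $x$ from heights in $(b-\eta,b)$ are uninspected. So are the arrows into $u$ from heights in $(1-b+2\eta,\ 1-b+3\eta)$. Pair the parents found in these two intervals and apply Lemma 3(ii) with $F=T$. With conditional probability $1-o(1)$, uniformly in $u$ and $x$, we obtain $\mathrm{sep}(u,x)\ge\eta L/2>k$. By Proposition 2(b), $u\to x$ is then $k$-possible, whether true or false.

By Markov's inequality, whp this holds for at least half of the nodes of $T\setminus\{x\}$. A second application shows that whp it does so for at least half of the $\Theta(n)$ nodes $x$ with $h(x)\ge b$. Whp there are only $O(nL)$ true arrows, so $N_k\ge n^{2b-6\eta}$. Let $b\to\min(\gamma,1)$ and $\eta\to0$. $\square$

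### A.5. The published algorithm

**Proof of Theorem 3.** *What a removal requires.* Suppose that the graph learned on $\mathrm{Pred}(x)$ is the true one, and that the current candidate set $C$ contains $\mathrm{Pa}(x)$. If the removal rule deletes $u$, the 0–1 statements of the current graph change. By Proposition 1(b), applied to that graph, some pool $R(w,Z)$ with $|Z|\le1$ meets $C$ exactly in $u$.

The statement $\langle w,x\mid Z\rangle$ is then new, so the rule has checked that it is true. Hence $u\notin\mathrm{Pa}(x)$. Fixing and testing are correct by [2, Propositions 3 and 4]: only true arrows are fixed, and a test reports independence exactly for a false arrow. By induction, our supposition holds throughout.

Let $K$ be a class met by both $S(u)$ and $S(w)$, and let $R_K$ be the set of nodes $v\in\mathrm{Pred}(x)\setminus Z$ for which $S(v)$ meets $K$. Then $R_K\subseteq R(w,Z)$, so $R_K\cap C=\{u\}$. There are two cases.

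1. $Z=\{z\}$ and $K=S(z)$. Then $R_K$ is determined by $z$. It contains every parent $q$ of $z$, and every child of such a $q$ in $\mathrm{Pred}(x)\setminus\{z\}$. We charge the removal to $z$.
2. $K=\{s\}$, where $s$ has at most one parent and no descendant in $Z$. Then $R_K=\mathrm{De}(s)\cap\mathrm{Pred}(x)$. We charge the removal to $s$.

After the removal, $R_K$ contains no candidate. So, for a fixed $x$, each node is charged at most once in each case.

*Few removals occur.* Fix a small $\delta>0$ and let $N=\lceil\delta n\rceil$. Whp $G$ has the following property.

**(E)** Whenever $|X|,|Y|\ge N$ and all of $X$ precedes all of $Y$, some node of $X$ has two children in $Y$, and some node of $Y$ has two parents in $X$.

Indeed, for given sets of size $N$, each assertion fails with probability at most $(n^{-\gamma\delta+o(1)})^N$, and there are at most $4^n$ pairs of sets.

Assume (E) and fix $x$. Call a removal *early* if at least $3N$ candidates remain after it. At most $3N$ removals are not early. If there are early removals, let $C$ be the candidate set after the last one. Let $X$ be the set of nodes in $\{1,\dots,2N\}$ with at least two children in $C$.

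At least $N$ members of $C$ exceed $2N$, so (E) gives $|X|>N$. By (E) again, fewer than $3N$ nodes have at most one parent in $X$.

Every node charged by an early removal is among these nodes. In case 2 this is immediate. In case 1, each parent of $z$ has no child in $C$ other than possibly $z$, so $z$ has no parent in $X$. There are thus at most $6N$ early removals, and at most $9N$ in all. This holds for every $x$ and every order of examination. As $\delta$ is arbitrary, whp the rule removes $o(n^2)$ arrows altogether.

*Counting the tests.* The false arrows of the prior graph are those with $\mathrm{sep}\ge2$. By Theorem 1 and bounded convergence, as in Corollary 1, whp their number is $(1-\varphi(\gamma)+o(1))n^2/2$. None of them is fixed and only $o(n^2)$ are removed by the rule, so each of the others receives one test. That test reports independence, and hence has order greater than one. The true arrows contribute $O(nL)$ further tests. This proves the first assertion.

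With the rule of Proposition 1(c), only 1-possible arrows remain. For $1/2<\gamma<1$, Theorem 2 shows that whp they number $N_1+O(nL)=n^{2\gamma+o(1)}$, and each is tested at most once. $\square$
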